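# Informed Learning by Wide Neural Networks without Data Separability: Near-Linear Width and Sampling Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed neural network is supervised by both labels and domain knowledge, so nearby inputs may receive conflicting instructions. Yang and Ren (2022) proved that such a deep ReLU network converges, assuming that the inputs separate into $N$ smooth sets and that the width grows as $N^{11}$. We remove the separability assumption and reduce the width to nearly linear in $N$, which is now essentially a covering number of the inputs. For arbitrary data and convex Lipschitz risks, gradient flow and momentum SGD with weight decay compete with every bounded predictor, up to its oscillation at the covering scale. For the original gradient descent algorithm, we reduce the width from $N^{11}$ to $N^4$ and the number of steps from $N^2$ to $N$, again without separability. We also bound the population risk, with a sampling complexity whose linear dependence on $N$ is optimal.

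## 1. Introduction

When labels are scarce, a learner can draw on physical models, constraints or teacher networks. Such knowledge is usually expressed as an additional training risk, evaluated on many unlabeled inputs. These inputs can lie arbitrarily close to each other and to the labeled ones, and the two sources of supervision need not agree. Exact interpolation of well-separated samples is therefore a poor model of informed learning.

Yang and Ren (2022), henceforth YR, address this by grouping the inputs into $N$ smooth sets of radius $\phi$. They prove convergence to one effective label per set, under a separability assumption on the sets. We show that this assumption forces every smooth set to have radius at most $m^{-3/4}$, where $m$ is the width (Proposition 3). It thus excludes inputs that fill a region. Our results need no such assumption.

**Convergence (Theorems 1 and 2):** With weight decay, a width linear in $N$ suffices for arbitrary data, up to factors whose exponents do not depend on the input dimension. Without weight decay, a width of order $N^4$ suffices.

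**Generalization (Theorem 5):** After one pass over the data, the population risk is bounded by that of the pointwise optimal combination of labels and knowledge, plus an arbitrarily small error.

**Sampling Complexity (Corollary 6):** A number of samples linear in $N$ is sufficient to minimize the informed population risk, and is necessary in the worst case.

## 2. Related Work

**Informed Machine Learning.** Von Rueden et al. (2021) survey the area. The closest work to ours is YR, whose network, initialization and informed risk we adopt.

**Over-parameterized neural networks.** Allen-Zhu et al. (2019) and Zou and Gu (2019) prove convergence of deep ReLU networks on separated data. Nguyen (2021) needs only one wide layer, of linear to cubic width in the sample size depending on the initialization, but relies on a well-conditioned feature matrix. The relevant eigenvalues vanish as two inputs approach each other (Karhadkar et al., 2024).

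A second approach compares the iterates with a reference point near initialization (Ji and Telgarsky, 2020). It covers general distributions for shallow networks (Ji et al., 2021). For deep networks, the required width is the eighth power of the normalized distance to the reference point (Chen et al., 2021; Li et al., 2025). Arbitrary values on $N$ sets call for a distance of order $\sqrt N$, so this route leads to width $N^4$. The minimax regression rates of Zhou et al. (2026) use a width of at least the seventh power of the training horizon. To our knowledge, no earlier result for deep ReLU networks treats arbitrary data at a width nearly linear in the covering number.

**Regularization.** Weight decay rescales a wide homogeneous network and its tangent kernel (Lewkowycz and Gur-Ari, 2020). We use this effect to avoid linearizing the network. Our discrete algorithm adds weight decay to the clipped momentum method of Cutkosky et al. (2023).

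## 3. Informed Neural Network

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also for tuples of matrices, and $\|\cdot\|_2$ for the spectral norm. The letters $C,c$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\log m$.

### 3.1 Preliminaries of Neural Networks

Inputs lie in $\mathbb X=\{x\in\mathbb R^b:\|x\|=1,\ x_b=1/\sqrt2\}$, with $b\le m$. This is the normalization of Allen-Zhu et al. (2019), on whose lemmas YR rely. The last coordinate supplies a bias. The network is
$$h_{-1}=x,\qquad h_l=\sigma(W_lh_{l-1})\quad(0\le l\le L),\qquad h_W(x)=Vh_L\in\mathbb R^d .$$
Here $L\ge1$, $\sigma$ is the ReLU, $W_0\in\mathbb R^{m\times b}$ and $W_1,\dots,W_L\in\mathbb R^{m\times m}$. The entries of the initialization $W^{(0)}$ are independent $\mathcal N(0,2/m)$, and those of $V$ are independent $\mathcal N(0,1/d)$. All of $W_0,\dots,W_L$ are trained, and $V$ is fixed.

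### 3.2 Integration of Knowledge

Given labeled samples $S_z$, unlabeled samples $S_g$ and a knowledge model $g$, the informed risk is
$$\frac{1-\lambda}{n_z}\sum_{S_z}r(h(x_i),z_i)+\frac{\lambda}{n_g}\sum_{S_g}r_{\rm K}(h(x_i),g(x_i)).$$
This risk, the two-parameter variant of YR, and their population versions all have the form
$$R_\mu(h)=\mathbb E_{(x,\ell)\sim\mu}\,\ell(h(x)),$$
where $\mu$ is a distribution over pairs of an input and a risk function. Fix a set $\mathcal S\subseteq\mathbb X$, independent of the initialization, that contains the inputs.

**Assumption A.** Each $\ell:\mathbb R^d\to[0,\infty)$ is convex and 1-Lipschitz, and $\ell(0)\le1$.

After rescaling, this covers the hinge and cross-entropy risks in the experiments of YR, which their theorem does not.

## 4. Effects of Domain Knowledge

### 4.1 Convergence

Two obstacles arise for inseparable data.

- **The residual need not vanish.** Close inputs may have incompatible supervision, so the gradient need not dominate the training risk.
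- **Linearization is expensive.** At width linear in $N$, the known bounds on the linearization error grow with $N$.

We measure the data and the benchmark as follows.

**Definition 1 (Effective size).** Let $N_\phi$ be the least number of balls of radius $\phi$, centered in $\mathbb X$, that cover $\mathcal S$. The effective size is
$$N=\min\{|\mathcal S|,\ \lceil N_\phi\,(C\log m)^{3b}\rceil\}.$$

For fixed $b$, this is at most the number of smooth sets of YR, up to logarithms, however many samples there are.

**Definition 2 (Oracle risk).** For $f:\mathcal S\to\mathbb R^d$, let $o_f(x)=\sup\{\|f(x')-f(x)\|:x'\in\mathcal S,\ \|x'-x\|\le\phi\}$. Define
$$\mathrm{OPT}_\phi=\inf_f\ \{R_\mu(f)+\mathbb E_\mu\, o_f(x)\},$$
where the infimum is over measurable $f$ with values in the unit ball.

A Lipschitz predictor pays at most $\phi$ times its Lipschitz constant. A piecewise constant predictor pays only for inputs within $\phi$ of another piece.

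The algorithms and their parameters are given in Appendix A, and the proofs in Appendix B.

**Theorem 1.** *Let Assumption A hold, let $\phi,\epsilon\in(0,1]$, and suppose*
$$m\ge\tilde\Omega\big(N\,d^2L^{36}\phi^{-17}\epsilon^{-9}\big).$$
*With probability at least $1-e^{-\log^2m}$, the final weights $W$ satisfy*
$$R_\mu(h_W)\le \mathrm{OPT}_\phi+O(\epsilon)\tag{1}$$
*for each of the following methods:*

*(a) gradient flow with weight decay, on any finite training set;*

*(b) momentum SGD with weight decay (Algorithm 2), for any $\mu$, after $T=\tilde O(NL^7\phi^{-8}\epsilon^{-4})$ steps.*

The next theorem concerns the algorithm of YR, unchanged.

**Theorem 2.** *Let Assumption A hold on a finite training set, and let each $\ell$ have a 1-Lipschitz gradient. Let $0<\phi\le\epsilon\le1$, and suppose*
$$m\ge\tilde\Omega\big(N^4d^2L^{39}\phi^{-4}\epsilon^{-10}\big).$$
*With probability at least $1-e^{-\log^2m}$, gradient descent (Algorithm 1) satisfies (1) after $T=\tilde O(NL^7\phi^{-1}\epsilon^{-1})$ steps.*

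**Remark 1.** YR require $\phi\le\epsilon$ and substitute $N=O(\phi^{-b})$. The table shows the dependence on $N$ and, in parentheses, the full dependence on $\phi$ in that regime. We fix $b,d,L$ and omit logarithms.

| | Separability | Width | Steps |
|---|---|---|---|
| YR, Theorem 4.1 | assumed | $N^{11}$ ($\phi^{-11b-4}$) | $N^2$ ($\phi^{-2b-1}$) |
| Theorem 2 | none | $N^4$ ($\phi^{-4b-14}$) | $N$ ($\phi^{-b-2}$) |
| Theorem 1(b) | none | $N$ ($\phi^{-b-26}$) | $N$ ($\phi^{-b-12}$) |

The bounds of YR also depend on a strong convexity constant and deteriorate as $\lambda$ approaches $0$ or $1$. Ours do neither.

**Remark 2.** Theorem 1 combines two facts. First, the target can be written as the derivative of the network in a direction whose normalized *spectral* norm does not grow with $N$. This representation survives weight perturbations of a size independent of $N$. Second, by homogeneity, the current output is exactly the derivative of the network in the direction $W/(L+1)$, against which weight decay moves. Convexity of the risk in the output then gives a descent inequality without any linearization error.

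We now relate (1) to the effective labels of YR. Their smooth sets lie in balls of radius $\phi$ around $\phi$-separated representatives. Their Assumption 1 requires the following at initialization, for each sample $x$ with representative $x'$. Every neuron in layer $L$ either has the same activation state at $x$ and $x'$, or has pre-activation of size at least $3\sqrt{2\pi}\phi^{b+1}/(16\sqrt m)$ at $x$.

**Proposition 3.** *Let $\phi\le c/L$ and $m\ge C(L\phi^{-b-1})^3$, as holds in Theorem 4.1 of YR. If some sample and its representative satisfy $\|x-x'\|>m^{-3/4}$, then their Assumption 1 fails with probability at least $1-e^{-\log^2m}$.*

The effective label $y_{\mathrm{eff}}(x)$ minimizes the total risk of the smooth set containing $x$. Put $\hat R_{\rm eff}=R_\mu(y_{\rm eff})$ and $\Upsilon(t)=\min\{t,t^2\}$.

**Corollary 4.** *Suppose every sample is within $m^{-3/4}$ of its representative and $\|y_{\rm eff}\|\le1$. Then Theorems 1 and 2, applied at scale $\phi/2$, give $R_\mu(h_W)\le\hat R_{\rm eff}+O(\epsilon)$. If the risks are also $\rho$-strongly convex on the ball of radius 2, then*
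$$\mathbb E_\mu\Upsilon(\|h_W(x)-y_{\rm eff}(x)\|)\le O(\epsilon/\rho).$$

We localize strong convexity and use $\Upsilon$ because a Lipschitz function cannot be strongly convex on all of $\mathbb R^d$.

### 4.2 Generalization

Let $\mathcal S$ be the support of the input distribution. Let $\mu$ produce a fresh labeled sample with probability $1-\lambda$ and a fresh knowledge-supervised sample otherwise. The population risk for the true labels is $R(h)=\mathbb E\,r(h(x),y)$, with $r$ 1-Lipschitz in its first argument. Define
$$f_\lambda(x)=\arg\min_v\ \{(1-\lambda)\mathbb E[r(v,z)\mid x]+\lambda r_{\rm K}(v,g(x))\},\qquad Q(\lambda)=R(f_\lambda).$$
Thus $Q(0)$ and $Q(1)$ measure the imperfectness of the labels and of the knowledge.

**Theorem 5.** *In the setting of Theorem 1(b), suppose $\|f_\lambda\|\le1$ and $\mathbb E\,o_{f_\lambda}\le\epsilon$. Suppose also that the function minimized by $f_\lambda(x)$ is $\rho$-strongly convex on the ball of radius 2, with $\rho\ge\epsilon$. Then, with probability at least $1-e^{-\log^2m}$,*
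$$R(h_W)\le Q(\lambda)+O(\sqrt{\epsilon/\rho}).$$

**Remark 3.** Theorems 4.2 and 5.1 of YR require $\phi^{-b}\ge n_z/\sqrt\epsilon$, and their estimation term contains the factor $(1-\lambda)\phi^{-b}/\sqrt{n_z}$. For $\lambda<1$, that term grows with $n_z$. In Theorem 5, $\phi$ depends only on the regularity of $f_\lambda$ and the desired accuracy.

### 4.3 Sampling Complexity

**Corollary 6.** *For this $\mu$, with probability at least $1-2e^{-\log^2m}$, Algorithm 2 achieves (1) using*
$$n_z\le2(1-\lambda)T+\tilde O(1),\qquad n_g\le2\lambda T+\tilde O(1),\qquad T=\tilde O(NL^7\phi^{-8}\epsilon^{-4}).$$
*Conversely, let $\mathcal S$ consist of $N$ points more than $\phi$ apart. For every learner using at most $N/2$ samples, there is an instance with $\mathrm{OPT}_\phi=0$ on which its expected risk is at least $1/2$.*

## 5. Further Discussions

**Role of the algorithm.** The near-linear width uses weight decay. Part (a) of Theorem 1 shows that momentum and randomization serve only to discretize the dynamics. Without weight decay we prove width $N^4$, and we do not know whether less suffices for arbitrary data.

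**Remaining gaps.** We do not show that linear width is necessary. The powers of $L$, $1/\phi$ and $1/\epsilon$ are not optimized, and our width is quadratic in the output dimension, whereas YR state a linear dependence. The population bound is for one-pass training.

## 6. Conclusion

Informed deep networks can be trained without any separation between inputs. With weight decay, the width, the number of steps and the number of samples are all nearly linear in the covering number of the inputs.

# Appendix

## A. Training Algorithms

Write $F(W)=R_\mu(h_W)$ and set
$$P=L+1,\quad G=C\sqrt{Lm/d},\quad H=C\log m,\quad K=2H/\epsilon,\quad Z=\Phi K^{L/P},$$
where $\Phi=\tilde\Theta(L^{7/2}N^{1/2}\phi^{-4})\ge1$ is the bound in Lemma B.3(a). Every method starts from $W^{(0)}$.

**Algorithm 1 (Gradient descent).** Iterate $W^{(t+1)}=W^{(t)}-\nabla F(W^{(t)})/(2G^2)$, with gradients computed by back-propagation.

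**Gradient flow with weight decay.** Let $\nu=\epsilon G^2/Z^2$. Follow any absolutely continuous solution of $\dot W\in-\partial F(W)-(\nu/P)W$ until time $\nu^{-1}\log K$. Here $\partial F$ is the Clarke subdifferential.

**Algorithm 2 (Momentum SGD with weight decay).** Let
$$\nu=\frac{\epsilon^2}{Z^2\log^3m},\qquad T=\lceil\nu^{-1}\log(K/2)\rceil,\qquad\tau=\frac{\nu Z}G,\qquad\eta=\frac{\tau}{G\sqrt T},\qquad M_1=0.$$
For $t=1,\dots,T$:

1. Set $W^{(t)}=(1-\nu/P)W^{(t-1)}+M_t$.
2. Draw $\xi_t$ uniformly from $[0,1]$ and $(x,\ell)\sim\mu$. Let $\Gamma_t$ be the back-propagated subgradient of $\ell(h_W(x))$ at $\bar W_t=(1-\xi_t)W^{(t-1)}+\xi_tW^{(t)}$.
3. Let $M_{t+1}$ be the projection of $M_t-\eta\Gamma_t$ onto the ball $\|M\|\le\tau$.

## B. Notations, Key Lemmas and Proofs of Main Results

### B.1 Further Notations

Let $\iota=\log^2m$ and $\delta=\sqrt{\iota/m}$. "With high probability" (w.h.p.) means with probability at least $1-e^{-C_0\iota}$, where $C_0$ can be made any constant by enlarging the other constants. We may therefore take union bounds over $e^{O(\iota)}$ events. The logarithmic factors in the width are chosen last.

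If $|\mathcal S|=N$, put $\mathcal S_0=\mathcal S$. Otherwise $N\le m$ forces $b\le\log m$, and we let $\mathcal S_0$ be a maximal $(1/m)$-separated subset of $\mathcal S$. In both cases $\mathcal S_0$ is a $(1/m)$-net of $\mathcal S$ with at most $e^{2\iota}$ points.

Let $\mathcal B(\omega)=\{W:\max_l\|W_l-W_l^{(0)}\|_2\le\omega\}$. Define
$$D_l=\mathrm{diag}\,\mathbf 1[W_lh_{l-1}\ge0],\qquad B_l=VD_LW_L\cdots D_{l+1}W_{l+1}D_l,\qquad \mathcal J_W(x)U=\sum_{l=0}^LB_lU_lh_{l-1}.$$
A back-propagated subgradient is $\mathcal J_W(x)^*u$ with $u\in\partial\ell(h_W(x))$. Homogeneity gives
$$\mathcal J_W(x)W=P\,h_W(x),\qquad\mathcal J_{\beta W}=\beta^L\mathcal J_W\quad(\beta>0).\tag{2}$$

Along a segment in weight space, every pre-activation is continuous and piecewise polynomial. Where it vanishes identically, so does its derivative. Hence $\mathcal J_W$ gives the derivative of $h_W(x)$ almost everywhere on the segment. By the chain rule for convex functions, back-propagation likewise gives the derivative of $\ell(h_W(x))$.

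A change of input can be absorbed into the first layer:
$$W_0x=W_0'x_0,\qquad W_0'=W_0+W_0(x-x_0)x_0^\top,\qquad\|W_0'-W_0\|\le4\|x-x_0\|.\tag{3}$$
The inequality holds on $\mathcal B(1)$, since w.h.p. $\|W_l^{(0)}\|_2\le3$ for all $l$.

Finally, let $\kappa(t)=\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)/\pi$ be the arc-cosine kernel of Cho and Saul (2009). It is convex, with $\kappa(t)\ge t$ and $\kappa'(t)=1-\arccos(t)/\pi$.

### B.2 Key Lemmas

The following lemmas are proved in Appendix C.

**Lemma B.1 (One random layer).** *Let $X$ have $m$ rows and independent $\mathcal N(0,2/m)$ entries. Fix vectors $u,u'$, and nonzero $y,y'$ at angle $\vartheta$. Let $D,D'$ be the activation patterns of $Xy,Xy'$. Let $\Sigma$ be the reflection of $\mathrm{span}(y,y')$ that swaps their directions, extended by zero. W.h.p.,*
$$\Big|\langle DXu,D'Xu'\rangle-\Big(1-\frac\vartheta\pi\Big)\langle u,u'\rangle-\frac{\sin\vartheta}\pi\langle u,\Sigma u'\rangle\Big|\le C\delta\|u\|\|u'\|,$$
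*and $\|\sigma(Xy)-\sigma(Xy')\|\le(1+C\delta)\|y-y'\|$.*

**Lemma B.2 (Stability).** *Let $\sqrt{d/m}\le\omega\le cL^{-6}\log^{-3}m$. W.h.p., for all $x\in\mathcal S$, $W\in\mathcal B(2\omega)$ and $l$,*
$$\begin{aligned}\|h_l\|&\le C,&\|h_l-h_l^{(0)}\|&\le\tilde O(L^{5/2}\omega),\\ \|B_l\|_2&\le C\sqrt{m/d},&\|B_l-B_l^{(0)}\|_2&\le\tilde O(L^2\omega^{1/3}\sqrt{m/d}).\end{aligned}\tag{4}$$
*Consequently, for $W,W'\in\mathcal B(2\omega)$ and $\zeta=\tilde O(L^2\omega^{1/3})$,*
$$\|\mathcal J_W(x)U\|\le G\|U\|,\qquad\|(\mathcal J_W(x)-\mathcal J_{W'}(x))U\|\le\zeta G\|U\|.$$
*Moreover, $1+\|h_{W^{(0)}}(x)\|\le H$ and $\|h_{W^{(0)}}(x)-h_{W^{(0)}}(x')\|\le H\|x-x'\|+CG/m$ on $\mathcal S$.*

**Lemma B.3 (Reference directions).** *W.h.p., the following hold for every $f:\mathcal S\to\mathbb R^d$ with $\|f\|\le1$.*

*(a) Under the conditions of Theorem 1, with $\omega=\tilde\Theta(\epsilon^3\phi^{9/2}L^{-15})$, there is $\Delta^*$ with $G\|\Delta^*\|\le\Phi$ such that*
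$$\|\mathcal J_W(x)\Delta^*-f(x)\|\le o_f(x)+C\epsilon\qquad\text{for all }x\in\mathcal S,\ W\in\mathcal B(\omega).$$

*(b) Under the conditions of Theorem 2, there is $\Delta^*$ with $G\|\Delta^*\|\le\Phi_0=\tilde\Theta(L^{7/2}\sqrt{N/\phi})$ such that*
$$\|h_{W^{(0)}}(x)+\mathcal J_{W^{(0)}}(x)\Delta^*-f(x)\|\le o_f(x)+C\epsilon\qquad\text{for all }x\in\mathcal S.$$

In the next two proofs, fix $f$ attaining $\mathrm{OPT}_\phi$ within $\epsilon$, and put $F^*=R_\mu(f)+\mathbb E\,o_f+C\epsilon$. Then $0\le F^*\le C$ and $F(W^{(0)})\le H$.

### B.3 Proof of Theorem 1

Take $\omega$ and $\Delta^*$ from Lemma B.3(a). Let $W=\beta\tilde W$ with $\tilde W\in\mathcal B(\omega)$ and $\beta>0$. For $u\in\partial\ell(h_W(x))$, identity (2) and convexity give
$$\langle\mathcal J_W(x)^*u,\ W/P-\beta^{-L}\Delta^*\rangle=\langle u,\ h_W(x)-\mathcal J_{\tilde W}(x)\Delta^*\rangle\ge\ell(h_W(x))-\ell(\mathcal J_{\tilde W}(x)\Delta^*).$$
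Average over $\mu$, and apply Lemma B.3(a) and the Lipschitz property. The mean back-propagated subgradient $\Gamma$ at $W$ then satisfies
$$\langle\Gamma,\ W/P-\beta^{-L}\Delta^*\rangle\ge F(W)-F^*.\tag{5}$$

The width condition ensures, for any prescribed logarithmic factor, that
$$\tilde O\Big(\frac{K\Phi}{G\sqrt\epsilon}\Big)=\tilde O\big(L^3\phi^{-4}\epsilon^{-3/2}\sqrt{dN/m}\big)<\omega.\tag{6}$$

**Proof of (a).** We use two results of Bolte and Pauwels (2021), valid for finite sums of convex functions composed with ReLU networks. First, back-propagation returns the true gradient almost everywhere. Second, along any absolutely continuous curve, at almost every time, $\dot F=\langle\Gamma,\dot W\rangle$ for all $\Gamma\in\partial F(W)$.

The Clarke subdifferential is the convex hull of limits of gradients taken outside any given null set. So (5) holds for all $\Gamma\in\partial F(W)$ when $\tilde W$ is interior to $\mathcal B(\omega)$.

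Write $\dot W=-\Gamma-(\nu/P)W$ and $W=\beta(W^{(0)}+\Delta)$, with $\beta(t)=e^{-\nu t/P}\ge K^{-1/P}$. Then $\dot\Delta=-\Gamma/\beta$ and $\beta^{-L}\|\Delta^*\|\le Z/G$. As long as $\|\Delta\|<\omega$, inequality (5) gives
$$\dot F\le-\|\Gamma\|^2-\nu(F-F^*)+\frac{\nu Z}G\|\Gamma\|\le-\tfrac12\|\Gamma\|^2-\nu(F-F^*-\epsilon).\tag{7}$$

Since $F\ge0$, integration gives $\int\|\Gamma\|^2\le2H+C\log K$. By Cauchy–Schwarz,
$$\|\Delta\|\le\tilde O(K^{1/P}\nu^{-1/2})=\tilde O\big(K\Phi/(G\sqrt\epsilon)\big).$$
By (6), $\|\Delta\|$ never reaches $\omega$. Grönwall's inequality applied to (7) now bounds the final risk by $F^*+\epsilon+H/K$.

**Proof of (b).** *Range of the iterates.* Let $\beta_t=(1-\nu/P)^t$. Our parameters satisfy $1\le\nu T\le C\log m$ and $\beta_T^P\ge(1-\nu)^T\ge1/K$.

Every point on the segment from $W^{(t-1)}$ to $W^{(t)}$ has the form $\beta W^{(0)}+E$, with $\beta\in[\beta_t,\beta_{t-1}]$ and $\|E\|\le T\tau$. By (6),
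$$\|E\|/\beta\le\nu TK\Phi/G<\omega.$$
Thus (5) applies at all these points, and $\|\Gamma_t\|\le G$. Integrating from $\beta W^{(0)}$ shows that their outputs are bounded by $Y:=H+GT\tau$, where $Z\le Y\le CZ\log m$.

*One step.* The increment $U_t=W^{(t)}-W^{(t-1)}$ is determined before the draws of step $t$. Let $\mathbb E_t$ average over those draws, and write $F_t=F(W^{(t)})$. Integration along the segment gives
$$F_t-F_{t-1}=\mathbb E_t\langle\Gamma_t,U_t\rangle,\qquad\text{where}\qquad U_t=\frac{M_t-\nu\bar W_t/P}{1-\xi_t\nu/P}.$$
By (2), $|\langle\Gamma_t,M_t-\nu\bar W_t/P\rangle|\le2\nu Y$ for every $\xi_t$. Hence dropping the denominator costs $O(\nu^2Y)$, and $|F(\bar W_t)-F_{t-1}|\le4\nu Y$.

Put $M_t^*=\nu\beta_{t-1}^{-L}\Delta^*$, so that $\|M_t^*\|\le\tau$. For $\beta\in[\beta_t,\beta_{t-1}]$ we have $G\|M_t^*-\nu\beta^{-L}\Delta^*\|\le\nu^2Z$. Applying (5) at $\bar W_t$ therefore gives
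$$F_t-F^*\le(1-\nu)(F_{t-1}-F^*)+\mathbb E_t\langle\Gamma_t,M_t-M_t^*\rangle+C\nu^2Y.\tag{8}$$

*The momentum terms.* We use the tracking argument of Zinkevich (2003). Projection gives
$$2\eta\langle\Gamma_t,M_t-M_t^*\rangle\le\|M_t-M_t^*\|^2-\|M_{t+1}-M_t^*\|^2+\eta^2G^2.$$
Replacing $M_t^*$ by $M_{t+1}^*$ in the second square changes it by at most $4\tau\|M_{t+1}^*-M_t^*\|$. The $M_t^*$ are increasing multiples of one vector, so their total variation is at most $\tau$. For every $t_1\le T$, it follows that
$$\sum_{t=t_1}^T\langle\Gamma_t,M_t-M_t^*\rangle\le\frac{4\tau^2}\eta+\frac{\eta G^2T}2\le5\nu Z\sqrt T.$$
Each summand has absolute value at most $2\nu Z$. By Azuma's inequality, w.h.p. every such sum of the conditional expectations is at most $C\nu Z\sqrt T\log m\le C\epsilon$.

Now unroll (8). The weights $(1-\nu)^{T-t}$ increase to 1, so the weighted sum of momentum terms is a convex combination of these sums. Hence
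$$F_T-F^*\le(1-\nu)^TH+C\epsilon+C\nu Y\le C'\epsilon.\qquad\blacksquare$$

### B.4 Proof of Theorem 2

Given Lemma B.3(b), this is the reference-point argument of the works cited in Section 2. Use the coordinates $\theta=G(W-W^{(0)})$, in which the update is $\theta_{t+1}=\theta_t-\Gamma_t/2$ with $\Gamma_t=\nabla F(\theta_t)$. Put
$$\theta^*=G\Delta^*,\qquad T=\lceil\Phi_0^2/\epsilon\rceil,\qquad\varrho=3\sqrt{T(H+1)},\qquad\omega=\varrho/G.$$
The width is at least $\tilde\Omega(dL^{11}\varrho^8\epsilon^{-6})$. So Lemma B.2 applies, with $\zeta\varrho\le\epsilon$ and hence $T\zeta^2\le\epsilon$.

On the ball $\|\theta\|\le\varrho$, gradients have norm at most 1. Convexity and smoothness of the risks give, for $\theta$ and $\theta+U$ in this ball,
$$-\zeta\|U\|\le F(\theta+U)-F(\theta)-\langle\nabla F(\theta),U\rangle\le\zeta\|U\|+\tfrac12\|U\|^2.\tag{9}$$
While the iterates remain in the ball,
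$$F(\theta_{t+1})\le F(\theta_t)-\tfrac14\|\Gamma_t\|^2+\tfrac12\zeta^2.\tag{10}$$
Summing gives $\sum_{k<t}\|\Gamma_k\|^2\le4(H+1)$, so $\|\theta_t\|\le\sqrt{t(H+1)}$. The next step has length at most $1/2$. By induction, all iterates up to $T$ remain in the ball.

The lower bound in (9), together with (10), yields
$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\big(F(\theta_{t+1})-F(\theta^*)\big)+3\epsilon.$$
Thus some iterate has risk at most $F(\theta^*)+4\epsilon$. By (10), the risk subsequently rises by at most $\epsilon$. Finally, Lemma B.3(b) gives $F(\theta^*)\le F^*+\zeta\varrho$. $\blacksquare$

### B.5 Proofs of Proposition 3 and Corollary 4

**Proposition 3.** By Lemma B.1, w.h.p. the hidden vectors of $x$ and $x'$ have norms $1\pm CL\delta$ and angles at most $C\phi$. Consider a layer $X$ with inputs $y,y'$ at angle $\vartheta$. Apply Lemma B.1 to an orthonormal basis of their span. For all real $t$,
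$$\|\sigma(Xy')-t\sigma(Xy)\|^2\ge\|DD'X(y'-ty)\|^2\ge(1-2\vartheta/\pi-C\delta)\|y'\|^2\sin^2\vartheta.$$
So each layer multiplies $\sin^2\vartheta$ by at least $1-C\phi-C\delta$. At the input of layer $L$, we therefore have $\sin\vartheta\ge cm^{-3/4}$.

Given the lower layers, the pre-activations of a neuron in layer $L$ are positive multiples of $g_1$ and $g_1\cos\vartheta+g_2\sin\vartheta$, for independent standard Gaussians $g_1,g_2$. The neuron violates both alternatives of the assumption when
$$0<g_1<\min\{\sin\vartheta,\phi^{b+1}/8\}\quad\text{and}\quad g_2<-1.$$
This has probability at least $cm^{-3/4}$, independently for each of the $m$ neurons. $\blacksquare$

**Corollary 4.** Samples in different smooth sets are more than $\phi/2$ apart. So $y_{\rm eff}$ has zero oscillation at scale $\phi/2$, and the first claim follows.

For the second, let a convex function $\Lambda$ be $\rho$-strongly convex on the ball of radius 2, with a minimizer $v^*$ in the unit ball. Strong convexity near $v^*$ and convexity along rays give
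$$\Lambda(v)-\Lambda(v^*)\ge\tfrac\rho2\Upsilon(\|v-v^*\|).\tag{11}$$
By (3) and Lemma B.2, the trained network varies by at most $8Gm^{-3/4}\le\epsilon$ over the samples of a smooth set. Replace it by one of its values on each set, and apply (11) to the average risk of that set. The replacement costs $O(\epsilon)$, because the risks and $\Upsilon$ are Lipschitz. $\blacksquare$

### B.6 Proofs of Theorem 5 and Corollary 6

Theorem 1(b) gives $R_\mu(h_W)-R_\mu(f_\lambda)\le C\epsilon$. By (11), $\mathbb E\,\Upsilon(\|h_W-f_\lambda\|)\le C\epsilon/\rho$. Since $t\le\Upsilon(t)+\sqrt{\Upsilon(t)}$, we get $\mathbb E\|h_W-f_\lambda\|\le C\sqrt{\epsilon/\rho}$. The Lipschitz property of $r$ proves Theorem 5.

The counts $n_z$ and $n_g$ are binomial, so their bounds follow from Chernoff's inequality. For the converse, take uniform inputs on $\mathcal S$ and let both risks be $|v-s(x)|$, with independent random signs $s(x)$. Then $\mathrm{OPT}_\phi=0$. At least half the points are unobserved, and any prediction at such a point has expected risk at least 1. $\blacksquare$

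## C. Proofs of Lemmas in Appendix B

### C.1 Proofs of Lemmas B.1 and B.2

**Lemma B.1.** For a standard Gaussian vector $\mathbf g$, integration in polar coordinates gives
$$2\,\mathbb E\big[\mathbf 1[\mathbf g^\top y\ge0,\ \mathbf g^\top y'\ge0]\,\mathbf g\mathbf g^\top\big]=(1-\vartheta/\pi)I+(\sin\vartheta/\pi)\Sigma;$$
see Hand and Voroninski (2018). The inner product in the lemma is an average of $m$ independent variables with subexponential norm at most $C\|u\|\|u'\|$, so Bernstein's inequality applies.

Likewise, $\|\sigma(Xy)-\sigma(Xy')\|^2$ is an average of variables with subexponential norm at most $C\|y-y'\|^2$. Its mean is at most $\|y-y'\|^2$, because $\kappa(t)\ge t$. $\blacksquare$

**Lemma B.2.** Allen-Zhu et al. (2019, Lemmas 7.1, 7.3, 7.4, 8.2 and 8.7) prove the following for one fixed input and a frozen input layer. In the stated range of $\omega$, except with probability $e^{-\Omega(m\omega^{2/3})}$, the bounds (4) hold for all perturbations of the square layers of spectral norm $O(\omega)$. On the same event, at initialization,
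$$\|D_LW_L\cdots D_{l+1}W_{l+1}\|_2\le C\sqrt L.\tag{12}$$

To include perturbations of $W_0$, apply their result to a network with square layers $X,W_1,\dots,W_L$ above an auxiliary frozen layer. Its output $\tilde h$ has norm in $[1/2,2]$. Choose an isometry $O:\mathbb R^b\to\mathbb R^m$ with $Ox=\tilde h/\|\tilde h\|$, independently of the square layers. Then $W_0=XO$ has the correct distribution, and a perturbation $\Delta_0$ corresponds to $\Delta_0O^\top$. The activation patterns agree, and the hidden vectors agree up to the factor $\|\tilde h\|$.

A union bound gives (4) on $\mathcal S_0$ for $\mathcal B(3\omega)$, and (3) extends it to $\mathcal S$ for $\mathcal B(2\omega)$. The bounds on $\mathcal J_W$ follow from $\sum_l\|U_l\|_2\le\sqrt P\|U\|$.

For a fixed vector $y$, w.h.p. $\|Vy\|\le C\|y\|\log m$. With Lemma B.1, this proves the last two claims on $\mathcal S_0$. They extend to $\mathcal S$ by (3). $\blacksquare$

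### C.2 Three Lemmas for the Reference Directions

From here on, weights are at initialization unless primed. Put
$$p=\lceil C\phi^{-2}\log^3m\rceil,\qquad\mathcal K=\{2p+2,2p+4,\dots,4p\},\qquad s_l(x)=D_l\mathbf 1/\sqrt m.$$

The first lemma represents a bounded target by a quadratic form of bounded spectral norm. It adapts randomized measurements from quantum state estimation (Huang et al., 2020) and minimum-distance selection (Yatracos, 1985).

**Lemma C.1.** *For each $k\in\mathcal K$ there is a linear contraction $\Pi_k:(\mathbb R^b)^{\otimes k}\to\mathbb R^N$ such that $\psi_k(x)=\Pi_kx^{\otimes k}$ has the following property. For every $f:\mathcal S_0\to\mathbb R^d$ with $\|f\|\le\Lambda$, there is $\Theta_k\in\mathbb R^{dN\times N}$ with $\|\Theta_k\|_2\le\Lambda$ such that, for all $x\in\mathcal S_0$, the vector*
$$(I_d\otimes\psi_k(x))^\top\Theta_k\psi_k(x)\tag{13}$$
*is within $4\Lambda m^{-3}$ of the convex hull of $\{f(x'):x'\in\mathcal S_0,\ \|x'-x\|\le\phi/\log m\}$.*

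*Proof.* **Estimating the input.** Let $\mathbf w$ be uniform on $\{\pm1\}^b$. Let $\mathbb P_x$ have density $\langle\mathbf w,x\rangle^2$ with respect to this law, and put $\mathbf z=\mathbf w_b\mathbf w/\sqrt2$.

For $i<b$ we have $\mathbb E_x\mathbf z_i=\sqrt2x_bx_i=x_i$, and $\mathbf z_b=x_b$. Thus $\mathbb E_x\mathbf z=x$. Since $\mathbb E\langle\mathbf w,x\rangle^4\le3$, Cauchy–Schwarz and Hoeffding's inequality give, for unit $u$,
$$\mathbb P_x(|\langle\mathbf z,u\rangle|>t)\le\sqrt6\,e^{-t^2/2}.$$

Let $\phi'=\phi/(5\log m)$, and let $\mathcal N$ be a maximal $\phi'$-separated subset of $\mathcal S_0$. A volume bound gives
$$|\mathcal N|\le\min\{|\mathcal S|,N_\phi(1+10\log m)^b\}\le m.$$
Define the seminorm $|v|_{\mathcal N}=\max_u|\langle v,u\rangle|$, where $u$ ranges over the normalized differences of points of $\mathcal N$ (it is zero if $|\mathcal N|=1$). The mean $\bar{\mathbf z}$ of $k$ independent draws satisfies $|\bar{\mathbf z}-x|_{\mathcal N}\le\phi'$, except with probability $2m^2e^{-ck\phi'^2}\le m^{-3}$.

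Let $\hat x\in\mathcal N$ minimize $|\bar{\mathbf z}-\hat x|_{\mathcal N}$. Choose $x'\in\mathcal N$ within $\phi'$ of $x$. On the event above,
$$\|\hat x-x'\|=|\hat x-x'|_{\mathcal N}\le2|\bar{\mathbf z}-x'|_{\mathcal N}\le4\phi'.$$
Hence $\|\hat x-x\|\le\phi/\log m$.

**The quadratic form.** The map $\mathcal U\psi=\langle\mathbf w^{(1)}\otimes\cdots\otimes\mathbf w^{(k)},\psi\rangle$ is an isometry into $L^2$ of the uniform measure. For $a\le d$, let $\Theta_{k,a}=\mathcal U^*f_a(\hat x)\,\mathcal U$, where the middle factor acts by multiplication. Then
$$\langle x^{\otimes k},\Theta_{k,a}x^{\otimes k}\rangle=\mathbb E_xf_a(\hat x),\qquad\sum_a\|\Theta_{k,a}\psi\|^2\le\Lambda^2\|\psi\|^2.$$
The vector $\mathbb E_xf(\hat x)$ is within $2\Lambda m^{-3}$ of the stated convex hull.

**Reducing the dimension.** It remains to find a subspace of dimension at most $N$ that is within $m^{-3}$ of every $x^{\otimes k}$. We then let $\Pi_k$ project onto it, and compress and stack the $\Theta_{k,a}$. This costs a further $2\Lambda m^{-3}$.

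If $|\mathcal S|=N$, take the span of these tensors. Otherwise, let $e$ be a covering center within $\phi$ of $x$, and write $x=te+y$ with $y\perp e$ and $\|y\|\le\phi$. Group the terms of $x^{\otimes k}$ by the number $j$ of factors $y$. The groups are orthogonal, and their squared norms are the $\mathrm{Binomial}(k,\|y\|^2)$ probabilities.

For $q=\lceil24p\phi^2\rceil=O(\log^3m)$, Chernoff's bound shows that the groups with $j>q$ have total squared norm at most $2^{-q}\le m^{-6}$. Up to a scalar, group $j$ is a polynomial of degree $j$ in $y$. So, as $x$ varies, the groups with $j\le q$ span at most $(q+1)^b$ dimensions. Summing over the $N_\phi$ centers gives dimension at most $N$. $\blacksquare$

The second lemma extracts finitely many features from the first layer. That the number of random features can scale with the dimension extracted is familiar from Bach (2017). We also need control of the spectral norm.

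**Lemma C.2.** *Let $(\varphi,y(x))$ be either $(\sqrt2\sigma,h_0(x))$ or $(\mathbf 1[\,\cdot\ge0],s_0(x))$. Let $\Psi:\mathcal S_0\to\mathbb R^r$, with $r\le m$, be such that*
$$\mathbb E\,\varphi(\mathbf g^\top x)\varphi(\mathbf g^\top x')-\langle\Psi(x),\Psi(x')\rangle$$
*is a positive semidefinite kernel. There is $A\in\mathbb R^{r\times m}$, depending only on $W_0$, whose columns have squared norm at most $1/(dL)$, such that w.h.p.*
$$\|A\|_2\le\tilde O(1),\qquad\max_{x\in\mathcal S_0}\|Ay(x)-\Psi(x)\|\le\tilde O(\sqrt{dLr/m}).$$

*Proof.* The map $\varphi(\mathbf g^\top x)\mapsto\Psi(x)$ extends to a contraction from Gaussian $L^2$ to $\mathbb R^r$. It therefore has the form $v\mapsto\mathbb E[\chi(\mathbf g)v(\mathbf g)]$ with $\mathbb E\chi\chi^\top\preceq I$. Let $\chi'$ equal $\chi$ when $\|\chi\|^2\le m/(dL)$, and zero otherwise. The discarded event has probability at most $dLr/m$.

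Let $\mathbf g_j$ be the rows of $\sqrt{m/2}\,W_0$, and give $A$ the columns $\chi'(\mathbf g_j)/\sqrt m$. Then $AA^\top$ is a sum of independent positive semidefinite matrices of norm at most 1, and its mean is at most $I$. The matrix Chernoff bound (Tropp, 2012) gives $\|A\|_2^2\le C\iota$ w.h.p.

We have $Ay(x)=m^{-1}\sum_j\chi'(\mathbf g_j)\varphi(\mathbf g_j^\top x)$. W.h.p. this sum is unchanged when $\varphi$ is truncated at $C\sqrt\iota$. By the contraction property, the two truncations change its mean by at most $\tilde O(\sqrt{dLr/m})$. In each coordinate, the truncated summands have variance at most $C\iota$ and size at most $C\sqrt{m\iota}$. Bernstein's inequality bounds the deviation of each coordinate by $\tilde O(m^{-1/2})$. $\blacksquare$

The third lemma carries these features through the remaining layers, with a loss polynomial in the depth.

**Lemma C.3.** *Let $l\in\{0,1\}$, $m\ge CL^6\iota$ and $d,r\le m$. Let $A\in\mathbb R^{r\times m}$ depend only on $W_0,\dots,W_l$. Suppose $\|A\|_2\le\tilde O(1)$ and its columns have squared norm at most $1/(dL)$. There is $\mathcal A\in\mathbb R^{dr\times m}$ such that w.h.p. $\|\mathcal A\|_2\le\tilde O(L^3)$ and, for all $x\in\mathcal S_0$,*
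$$\big\|\sqrt{d/m}\,\mathcal AB_l(x)^\top-I_d\otimes As_l(x)\big\|\le\tilde O(dL^6\sqrt{r/m}).$$

*Proof.* Feed the artificial vector $\bar h_l=\mathbf 1/\sqrt m$ into layer $l+1$, producing hidden vectors $\bar h_k$ and patterns $\bar D_k$. Let
$$J=D_LW_L\cdots D_{l+1}W_{l+1},\qquad\bar J=\bar D_LW_L\cdots\bar D_{l+1}W_{l+1}.$$
The matrix $\bar J$ does not depend on $x$. By (12) and rotational invariance of $W_{l+1}$, w.h.p. both have spectral norm at most $C\sqrt L$.

**A deterministic recursion.** Put $t_l=\pi^{-1/2}$, $t_{k+1}=\kappa(t_k)$ and $\gamma=\prod_{k=l}^{L-1}\kappa'(t_k)$. On $[0,1]$,
$$\kappa(t)-t=\frac1\pi\int_t^1\arccos v\,dv\asymp(1-t)^{3/2},\qquad1-\kappa(t)\ge(1-t)/2.$$
So $(1-t_k)^{-1/2}$ grows by at most $C$ per step, and $1-t_k\ge c/L^2$.

Convexity gives $t_{k+1}-t_k\le\kappa'(t_k)(t_k-t_{k-1})$. For $L>l$, multiplying these inequalities yields
$$\gamma\ge\tfrac12(t_L-t_{L-1})\ge cL^{-3}.$$
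For $L=l$ we have $\gamma=1$.

**Correlation of columns.** We claim that w.h.p., for all $j\le m$ and $x\in\mathcal S_0$,
$$|\langle Je_j,\bar Je_j\rangle-\gamma|\le CL^3\delta,\qquad\|\bar Je_j\|\le2.\tag{14}$$
Start from $u_l=\bar u_l=e_j$, and put $u_k=D_kW_ku_{k-1}$ and $\bar u_k=\bar D_kW_k\bar u_{k-1}$. We apply Lemma B.1 at each layer, conditionally on the earlier ones. It gives three estimates.

First, the norms of $h_k,\bar h_k,u_k,\bar u_k$ change by factors $1\pm C\delta$ per layer, so all are $1\pm CL\delta$.

Second, let $\vartheta_k$ be the angle between $h_k$ and $\bar h_k$. Averaging the coordinates of $h_l$ gives $\cos\vartheta_l=\pi^{-1/2}\pm C\delta$. Also $\cos\vartheta_{k+1}=\kappa(\cos\vartheta_k)\pm C\delta$. Since $\kappa$ is 1-Lipschitz, $|\cos\vartheta_k-t_k|\le CL\delta$. As $\kappa''\le CL$ on $[0,1-c/L^2]$, we obtain
$$1-\vartheta_k/\pi=\kappa'(t_k)\pm CL^2\delta.$$

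Third, let $\upsilon_k$ be the larger absolute inner product of $u_k$ with the unit vectors along $h_k$ and $\bar h_k$. Then $\upsilon_l\le C\delta$. Because $1-\vartheta/\pi+\sin\vartheta/\pi\le1$, we have $\upsilon_{k+1}\le\upsilon_k+C\delta$. Expanding in an orthonormal basis of $\mathrm{span}(h_k,\bar h_k)$ gives $\sin\vartheta_k\,\|\Sigma u_k\|\le3\upsilon_k\le CL\delta$.

Together these estimates give
$$\langle u_{k+1},\bar u_{k+1}\rangle=\kappa'(t_k)\langle u_k,\bar u_k\rangle\pm CL^2\delta,$$
and iteration proves (14).

**Construction.** Let $v_1,\dots,v_d$ be the rows of $\sqrt d\,V$, which are independent standard Gaussian vectors. Let $\gamma\mathcal A$ stack the blocks $A\,\mathrm{diag}(\bar J^\top v_a)$, $a\le d$.

Given the hidden layers, this is a Gaussian matrix series. Its two variance matrices are
$$I_d\otimes A\,\mathrm{diag}(\|\bar Je_j\|^2)A^\top\qquad\text{and}\qquad d\,(A^\top A)\circ(\bar J^\top\bar J),$$
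where $\circ$ is the entrywise product. The first has norm $\tilde O(1)$. By Schur's inequality, the second has norm at most $d\max_j\|Ae_j\|^2\|\bar J\|_2^2\le C$. W.h.p., a Gaussian series has norm at most $C\sqrt\iota$ times the square root of the larger variance norm (Tropp, 2012). Hence $\|\mathcal A\|_2\le\tilde O(L^3)$.

The entry of $\gamma\sqrt{d/m}\,\mathcal AB_l^\top$ in row $(a,i)$ and column $a'$ is $v_a^\top\bar JY_iJ^\top v_{a'}$, where $Y_i=\mathrm{diag}_j(A_{ij}[s_l]_j)$. We have $\|Y_i\|\le\tilde O(m^{-1/2})$ and $\sum_j|[Y_i]_{jj}|\le\tilde O(1)$.

By the Hanson–Wright inequality, w.h.p. the entry is within $\tilde O(L/\sqrt m)$ of its mean over $V$. By (14), that mean is
$$\mathbf 1[a=a']\,\gamma\,[As_l]_i\pm\tilde O(L^3/\sqrt m).$$
Divide by $\gamma$ and sum the squared errors over the $d^2r$ entries. $\blacksquare$

### C.3 Proof of Lemma B.3

With $t=\langle x,x'\rangle$, the two kernels in Lemma C.2 are $\kappa(t)$ and $\kappa'(t)/2=\frac14+\frac{\arcsin t}{2\pi}$. Their Taylor coefficients are nonnegative. The arcsine series shows that the coefficient of $t^k$ is at least $ck^{-5/2}$ in the first kernel for even $k\ge2$, and at least $ck^{-3/2}$ in the second for odd $k$. Below, $\preceq$ is the positive semidefinite order on kernels.

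**Proof of (a).** Apply Lemma C.1 to $f$, and let $\bar f(x)$ be the average of (13) over $k\in\mathcal K$. Put
$$r=pN,\qquad\alpha=cp^{-3/4},\qquad\Psi(x)=\alpha p^{-1/2}\bigoplus_{k\in\mathcal K}\psi_k(x).$$
Then $\|\Psi\|\le\alpha$, and the kernel of $\Psi$ is $\preceq\alpha^2p^{-1}\sum_kt^k\preceq\kappa(t)$. After reordering its rows, $\Theta=\bigoplus_k\Theta_k$ satisfies
$$\|\Theta\|_2\le1,\qquad(I_d\otimes\Psi)^\top\Theta\Psi=\alpha^2\bar f.$$

Take $A$ from Lemma C.2 with $y=h_0$, and put $A'=\sqrt\pi AW_1^\top$. W.h.p. $\|A'\|_2\le\tilde O(1)$, and its columns have squared norm $\tilde O(r/m)\le1/(dL)$. If $\mathbf g_j$ now denotes the rows of $\sqrt{m/2}\,W_1$, then
$$A's_1=\frac{\sqrt{2\pi}}m\sum_jA\mathbf g_j\,\mathbf 1[\mathbf g_j^\top h_0\ge0].$$
Given $W_0$, this has mean $Ah_0/\|h_0\|$. Each coordinate is an average of sub-Gaussian variables and deviates by $\tilde O(m^{-1/2})$ w.h.p. Also $\|h_0\|=1\pm C\delta$.

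Apply Lemma C.3 to $A'$ with $l=1$. On $\mathcal S_0$ we obtain
$$\|Ah_0-\Psi\|,\ \ \big\|\sqrt{d/m}\,\mathcal AB_1^\top-I_d\otimes\Psi\big\|\ \le\ \tilde O(dL^6\sqrt{r/m})\le\alpha\epsilon.\tag{15}$$
The last step needs only $m\ge\tilde\Omega(d^2L^{12}N\phi^{-5}\epsilon^{-2})$. None of these events depends on $f$.

Let $\Delta^*$ vanish outside layer 1, and put
$$\Delta_1^*=\sqrt{d/m}\,X,\qquad X=\alpha^{-2}\mathcal A^\top\Theta A.$$
By (15), $\|B_1\Delta_1^*h_0-\bar f\|\le3\epsilon$ on $\mathcal S_0$. Since $\|Ah_0\|\le2\alpha$ and $X$ has rank at most $r$,
$$\|X\|_2\le\tilde O(L^3\phi^{-3}),\qquad\|Xh_0\|\le\tilde O(L^3\phi^{-3/2}),\qquad\|X\|\le\tilde O(L^3\sqrt N\phi^{-4}).$$
The third bound gives $G\|\Delta^*\|\le\Phi$.

The first two bounds do not involve $N$. For $W'\in\mathcal B(2\omega)$ we have $\|h_0'-h_0\|\le2\omega$, so (4) gives
$$\|B_1'\Delta_1^*h_0'-B_1\Delta_1^*h_0\|\le\tilde O(L^2\omega^{1/3})\|Xh_0\|+C\omega\|X\|_2\le\epsilon$$
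for a suitable $\omega=\tilde\Theta(\epsilon^3\phi^{9/2}L^{-15})$.

Finally, take $x\in\mathcal S$ and $W\in\mathcal B(\omega)$, and choose $x_0\in\mathcal S_0$ within $1/m$ of $x$. By (3), $\mathcal J_W(x)\Delta^*=\mathcal J_{W'}(x_0)\Delta^*$ for some $W'\in\mathcal B(2\omega)$. This vector is within $4\epsilon$ of $\bar f(x_0)$. Every point within $\phi/\log m$ of $x_0$ is within $\phi$ of $x$. Lemma C.1 therefore gives $\|\bar f(x_0)-f(x)\|\le o_f(x)+4m^{-3}$, which proves (a).

**Proof of (b).** Apply Lemma C.1 to $f-h_{W^{(0)}}$ with $\Lambda=H$, and again let $\bar f$ be the average of (13). Put
$$r=pN^2,\qquad\alpha=cp^{-1/4},\qquad\Psi(x)=\alpha p^{-1/2}\bigoplus_{k\in\mathcal K}\psi_k(x)\otimes\psi_k(x).$$
The kernel $2t-1$ is positive semidefinite on $\mathbb X$, so $t^{2k}\preceq2t^{2k+1}$. Hence the kernel of $\Psi$ is $\preceq\kappa'(t)/2$.

Lemma C.2 with $y=s_0$, followed by Lemma C.3 with $l=0$, gives a matrix $\mathcal A$, independent of the target, such that on $\mathcal S_0$
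$$\big\|\sqrt{d/m}\,\mathcal AB_0^\top-I_d\otimes\Psi\big\|\le\tilde O(dL^6\sqrt{r/m}).$$

List the entries of the matrices $\alpha^{-1}p^{-1/2}\Theta_k$ in a vector $v$, ordered so that $(I_d\otimes\Psi)^\top v=\bar f$. Then $\|v\|\le H\sqrt N/\alpha$. Let $\Delta^*$ vanish outside layer 0, and put
$$\Delta_0^*=\sqrt{2d/m}\,\mathcal A^\top v\,e_b^\top.$$
This gives $G\|\Delta^*\|\le\Phi_0$. Since $x_b=1/\sqrt2$, on $\mathcal S_0$ we have
$$\|B_0\Delta_0^*x-\bar f(x)\|\le\tilde O\big(dL^6\sqrt{N^3\phi^{-3}/m}\big)\le\epsilon.$$

For $x\in\mathcal S$, choose $x_0$ as before. We have $\Delta_0^*x=\Delta_0^*x_0$. So (3) and Lemma B.2 with $\omega=\sqrt{d/m}$ give
$$\|\mathcal J_{W^{(0)}}(x)\Delta^*-\mathcal J_{W^{(0)}}(x_0)\Delta^*\|\le\tilde O(L^2(d/m)^{1/6}\Phi_0)\le\epsilon.$$
By Lemma C.1 and the last claim of Lemma B.2, $\bar f(x_0)$ is within $o_f(x)+C\phi+C\epsilon$ of $f(x)-h_{W^{(0)}}(x)$. Since $\phi\le\epsilon$, this proves (b). $\blacksquare$
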